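# WHERE MCPC CONVERGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo predictive coding (MCPC) trains a generative model by Hebbian updates on Langevin samples. For a linear–Gaussian coder, a recent analysis found a spectral threshold that decides which data directions are kept. It assumes that the weights are aligned with the data, that the Langevin step is frozen, and that updates are averaged over the sampler. We remove all three assumptions. Our tool is a monotonicity law: along the mean flow, the data variance captured by the top $k$ singular directions of the weights never decreases, however the ridge changes. We deduce that the sampled algorithm reaches one explicit covariance from every initialization. At a small constant learning rate $\alpha$ this takes $O(\alpha^{-1}\log(1/\alpha))$ updates with high probability, and the order is sharp. With decaying rates and the adaptive step, convergence is almost sure. The memorization criterion follows with no alignment hypothesis. For the mean flow from small generic weights, we also determine every onset time up to a vanishing error.

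## 1 INTRODUCTION

MCPC (Oliviers et al., 2024) samples latent causes with a Langevin chain and passes them to a local learning rule. *Why MCPC Generalizes* (Anonymous, 2027), called WMG below, shows that the covariance of the samples enters this rule as a ridge. Its main results, Theorems 3.3 and 3.4, reduce learning to one scalar equation per data direction and derive a memorization criterion.

Those results hold on an invariant set of aligned weights. WMG leaves open whether training reaches that set and whether it selects the top eigenvectors. Its experiments also reset the Langevin step at every update and use sampled statistics, and its proofs cover neither feature (WMG, App. B.4 and Table 4).

**Three questions.**

**Q1** Do the weights align with the data? (§§3.2–3.3)

**Q2** Where does the sampled algorithm end, and does it memorize? (§§3.4–3.5)

**Q3** When is each direction learned? (§3.6)

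**The idea.** With an adaptive step the mean update is not a gradient field, so the usual descent argument is unavailable. However, the ridge only rescales singular values. The data term alone rotates singular vectors, and it always moves variance toward the larger singular values. This gives one Lyapunov function for each leading subspace, and none of them involves the sampler.

**Our contribution.**

| | WMG, Thms. 3.3–3.4 | This paper |
|---|---|---|
| updates | mean flow | sampled, in discrete time |
| initial weights | aligned | arbitrary |
| Langevin step | frozen | fixed or adaptive |
| top eigenvectors selected | not shown | proved |
| range condition (H2) | needed for convergence | not needed |

**Known, and new.** The ridge formula, its monotonicity and the aligned scalar equations are due to WMG. Its App. E.4 also evaluates the adaptive step at the top mode's fixed point, without proving convergence. We use the standard chain method for perturbed flows (Conley, 1978; Benaïm, 1999). The Gram–Schmidt amplitudes in §3.6 were proposed, for a different model and with an informal derivation, by Simon et al. (2023). The new results are the monotonicity law, global convergence of the sampled adaptive algorithm, and the onset formula under a moving threshold.

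## 2 MODEL AND ALGORITHM

### 2.1 The coder

The model is $z\sim\mathcal N(0,I_m)$ and $y\mid z\sim\mathcal N(Wz,I_n)$. Unit variances lose no generality. For variances $\sigma_H^2,\sigma_O^2$, replace WMG's $y,W,\bar\eta,\eta_w$ by $y/\sigma_O$, $\sigma_HW/\sigma_O$, $\bar\eta/\sigma_H^2$ and $\eta_w\sigma_H^2/\sigma_O^2$.

The data moment $\Sigma=\frac1N\sum_a y_ay_a^\top$ has eigenvalues $c_1\ge\dots\ge c_n$ and orthonormal eigenvectors $u_j$. Put

$$X=WW^\top,\qquad M=I+X,\qquad H=I+W^\top W,\qquad m_y=H^{-1}W^\top y.$$

The singular values of $W$, padded with zeros, are $s_1\ge\dots\ge s_n$. The eigenvalues of $M$ are $\lambda_i=1+s_i^2$. Norms are Euclidean or Frobenius.

### 2.2 The sampler and two step rules

At update $t$, each datum gets $B$ fresh independent chains

$$z_0=m_y,\qquad z_{k+1}=z_k-\eta H(z_k-m_y)+\sqrt{2\eta}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I).$$

The weights then move by

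$$W_{t+1}=W_t+\alpha_t\Xi_t,\qquad \Xi_t=\big\langle (y-W_tz)z^\top\big\rangle. \tag{1}$$

The average runs over the data, the chains and $k=b+1,\dots,b+S$. The integers $b\ge0$ and $S,B\ge1$ are arbitrary. The step $\eta=\eta(\lambda_1)$ follows one of two rules.

- **Fixed:** $\eta(\ell)=\bar\eta>0$.
- **Relative:** $\eta(\ell)=\theta/\ell$ with $0<\theta<2$. WMG's main experiments use $\theta=1$.

### 2.3 The ridge and the mean flow

Define

$$G(u)=\frac{2u^2}{S}\sum_{k=b+1}^{b+S}\sum_{i=0}^{k-1}(1-u)^{2i},\qquad g_\eta(\lambda)=\frac{G(\eta\lambda)}{\eta},\qquad \phi_\eta(\lambda)=\frac{g_\eta(\lambda)}{\lambda^2}.$$

The ridge is $\phi_\eta(H)$. The conditional mean of $\Xi_t$ is $F(W_t)$, where

$$F(W)=\big(M^{-1}\Sigma M^{-1}-\phi_{\eta(\lambda_1)}(M)\big)W. \tag{2}$$

We call $\dot W=F(W)$ the mean flow. Both $g_\eta$ and $\Gamma(\ell):=g_{\eta(\ell)}(\ell)$ have positive derivative and map $(0,\infty)$ onto itself (App. A.1).

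## 3 THE ANALYSIS IN THE SINGULAR BASIS OF $W$

### 3.1 One assumption

Except in Theorem 3.1, we assume that **the nonzero eigenvalues of $\Sigma$ are simple**. This holds almost surely when the data have a joint density. All proofs are in App. A.

### 3.2 Step one — alignment never decreases

Call an orthonormal basis $q_1,\dots,q_n$ *sorted* if $Mq_i=\lambda_iq_i$ and, within each eigenspace of $M$, the matrix $(q_i^\top\Sigma q_j)$ is diagonal with non-increasing entries. The numbers

$$d_i=q_i^\top\Sigma q_i,\qquad T_k=d_1+\dots+d_k$$

do not depend on the sorted basis. Thus $T_k$ is the data variance captured by the top $k$ directions of $W$.

Consider all sums of $k$ eigenvalues of $\Sigma$ with distinct indices. Let $\psi_k$ vanish at these sums, and set $\psi_k(T)=(\sigma_+-T)(T-\sigma_-)$ between consecutive sums $\sigma_-<\sigma_+$.

**Theorem 3.1** (Alignment is monotone, for every ridge). Let $\phi(t,\lambda)$ be any locally Lipschitz function, and let $\dot W=(M^{-1}\Sigma M^{-1}-\phi(t,M))W$. The rank $\rho$ of $W$ is constant, and the following hold for each $k\le\rho$.

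**(i) Amplitudes.** At every time, as a right derivative,

$$\frac{d}{dt}\log s_k=\frac{d_k}{\lambda_k^2}-\phi(t,\lambda_k). \tag{3}$$

**(ii) Directions.** $T_k$ is non-decreasing, including where singular values collide. For almost every $t$,

$$\dot T_k\ge 2\lambda_1^{-2}\,\psi_k(T_k). \tag{4}$$

Equation (3) extends WMG's scalar equation to every trajectory, with $d_k(t)$ in place of $c_k$.

### 3.3 Step two — where the mean flow ends

Define the initial threshold, the final step and the final threshold by

$$c_{\rm init}=\Gamma(1),\qquad \ell_\star=\Gamma^{-1}(\max\{c_1,c_{\rm init}\}),\qquad \eta_\star=\eta(\ell_\star),\qquad c_\star=\frac{G(\eta_\star)}{\eta_\star}.$$

Under the relative rule, $c_{\rm init}=G(\theta)/\theta$ and $\eta_\star=\min\{\theta,G(\theta)/c_1\}$. Let $k_\star$ count the indices $j\le\min(m,n)$ with $c_j>c_\star$. The destination is

$$X_\star=\sum_{j\le k_\star}(s_j^\star)^2u_ju_j^\top,\qquad (s_j^\star)^2=\frac{G^{-1}(\eta_\star c_j)}{\eta_\star}-1. \tag{5}$$

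**Theorem 3.2** (Global convergence of the flow). Under either step rule, every solution of the mean flow converges to an equilibrium. For Lebesgue-almost every $W(0)$, we have $X(t)\to X_\star$.

This proves the pairing with the top eigenvectors that WMG's Theorem 3.3(iii) leaves open. No range condition appears because a finite chain is defined at every step size and $G$ is unbounded.

### 3.4 Step three — where the sampled algorithm ends

Sampling removes the exceptional initializations. This is our main result.

**Theorem 3.3** (MCPC converges from every initialization). Run (1) and write $X_t=W_tW_t^\top$.

**(i) Constant rate.** Take either step rule, and fix $R,\epsilon>0$ and $p\ge2$. There are $C,\bar\alpha>0$ with the following property. Let $\alpha\le\bar\alpha$ and $\|W_0\|\le R$. Let $\alpha_t=\alpha$, or more generally let $\alpha_t$ be any deterministic sequence in $[\alpha/4,\alpha]$. Then, with probability at least $1-\alpha^p$,

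$$\|X_t-X_\star\|<\epsilon\qquad\text{for all }t\text{ with }\quad C\alpha^{-1}\log(1/\alpha)\le t\le\alpha^{-p}.$$

**(ii) Sharpness.** Let $X_\star\ne0$, $W_0=0$ and $\alpha_t=\alpha$. For some $c>0$, with probability $1-O(\sqrt\alpha)$ we have $\|W_t\|\le s_1^\star/2$ for all $t\le c\,\alpha^{-1}\log(1/\alpha)$.

**(iii) Decaying rate.** Take the relative rule and $\alpha_t=\alpha_0(1+t)^{-\omega}$, with any $\alpha_0>0$ and $0<\omega<1$. For every $W_0$, $X_t\to X_\star$ almost surely.

The theorem needs no added weight noise, no projection and no assumption that the iterates stay bounded. One chain of one step per datum is enough.

### 3.5 Step four — when the limit memorizes

**Corollary 3.4** (Memorization criterion without alignment). Let the data be i.i.d. centred Gaussian. Let their covariance have $r\ge1$ fixed eigenvalues $\beta_1\ge\dots\ge\beta_r>1$ and all others equal to $1$. Let $m>r$, and let $n,N\to\infty$ with $n/N\to\gamma\in(0,\infty)$. Put

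$$\bar c_1=\begin{cases}\beta_1\big(1+\frac{\gamma}{\beta_1-1}\big),&\beta_1>1+\sqrt\gamma,\\ (1+\sqrt\gamma)^2,&\text{otherwise,}\end{cases}\qquad \eta_\gamma=\begin{cases}\bar\eta,&\text{fixed rule,}\\ \min\{\theta,G(\theta)/\bar c_1\},&\text{relative rule.}\end{cases}$$

If the two sides of the inequality below differ, then almost surely, for all large $n$,

$$X_\star u_{r+1}\ne0\iff \frac{G(\eta_\gamma)}{\eta_\gamma}<(1+\sqrt\gamma)^2.$$

For the fixed rule this is WMG's inequality (7). By Theorem 3.3 it now describes the sampled algorithm from arbitrary weights. For the relative rule the threshold depends on the signal. A larger top eigenvalue shortens the step, and so lowers the threshold that the noise must pass.

### 3.6 Step five — onset times

Start the mean flow at $s_0\bar W$. Let $\pi_j$ be the distance from $\bar W^\top u_j$ to the span of $\bar W^\top u_1,\dots,\bar W^\top u_{j-1}$. For $j\le k_\star$, fix a level $\bar s_j\in(0,s_j^\star)$ and let $\tau_j$ be the first time $s_j$ reaches it.

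**Theorem 3.5** (Onsets from unaligned weights). Suppose $\pi_j>0$ for all $j\le k_\star$. As $s_0\to0$, for each $j\le k_\star$,

$$(c_j-c_\star)\,\tau_j=\log\frac1{s_0\pi_j}+\frac{c_{\rm init}-c_\star}{c_1-c_{\rm init}}\log\frac1{s_0\pi_1}+\kappa_j+o(1). \tag{6}$$

The constant $\kappa_j$, given in App. A.8, depends only on $c_1,c_j,\bar s_j$ and the sampler.

The middle term vanishes under the fixed rule. Under the relative rule it stretches every onset, to leading order, by the same factor $(c_1-c_\star)/(c_1-c_{\rm init})>1$. Freezing the step at its final value misses this factor.

Width enters (6) only through the $\pi_j$. If $\bar W$ has i.i.d. $\mathcal N(0,1/m)$ entries, the variables $m\pi_j^2$ are independent $\chi^2_{m-j+1}$. The first fluctuation direction therefore has $\mathbb E\pi_{r+1}^2=(m-r)/m$.

## 4 RELATED WORK, DISCUSSION AND CONCLUSIONS

**Related work.** Oliviers et al. (2024) analyse MCPC with one input and one latent under exact sampling. Tipping and Bishop (1999) and Lucas et al. (2019) classify the stationary points of probabilistic PCA and linear VAEs. For stochastic EM with biased samplers, Gruffaz et al. (2024) bound the limiting distance to the stationary set in terms of the bias, on the event that the iterates stay bounded. Their model class is much wider than ours, but their bound does not identify the limit.

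Our rotation computation is related to the singular-vector equations of Arora et al. (2019) and to Brockett's (1991) sorting flow. Martin et al. (2026) prove alignment of leading singular subspaces in a study of two-layer linear networks. Avoidance of unstable equilibria is a classical theme (Pemantle, 1990; Lee et al., 2016; Mertikopoulos et al., 2020), as is the logarithmic exit time (Kifer, 1981). Here the equilibria form manifolds, the noise is unbounded and may be degenerate, and the field is only locally Lipschitz. We therefore prove the estimates directly.

**Conclusions, answering Q1–Q3.** **A1.** Along the mean flow, alignment improves monotonically and every trajectory ends aligned. **A2.** The sampled algorithm ends at (5), which memorizes exactly as Corollary 3.4 states. **A3.** From small generic weights, the mean flow learns the directions in order, at the times (6).

**Limitations.** Like WMG's theory, ours treats the tied linear coder with the accumulating rule, the posterior-mean start and a prior mean held at zero. The constants in Theorem 3.3 depend on the data and the dimensions and are not explicit. Corollary 3.4 takes the training limit before the dimension limit. Theorem 3.5 concerns amplitudes along the mean flow, not WMG's fit fraction. We report no experiments.

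## A THE THEORY, DERIVED

The positive constants $C$ and $\nu$ may change from line to line. We drop the subscript $\eta$ when it is the current step.

### A.1 The mean update

The deviation $z_k-m_y$ is centred Gaussian with covariance $2\eta\sum_{i<k}(I-\eta H)^{2i}$. The window average of these covariances is $\phi(H)$. Hence

$$\mathbb E\,\Xi=\Sigma WH^{-1}-W\big(H^{-1}W^\top\Sigma WH^{-1}+\phi(H)\big). \tag{7}$$

The identities $Wf(H)=f(M)W$ and $I-WH^{-1}W^\top=M^{-1}$ give (2). The field $F$ is locally Lipschitz, and it is smooth wherever $\lambda_1$ is simple.

The update $\Xi$ is a polynomial of degree at most two in standard Gaussians, with coefficients continuous in $W$. So each of its moments is continuous in $W$ and bounded on bounded sets.

On $(0,1]$,

$$\frac{G(u)}u=\frac2{2-u}\cdot\frac1S\sum_{k=b+1}^{b+S}\big(1-(1-u)^{2k}\big).$$

On $[1,\infty)$, $G(u)/u$ is $2u$ times a positive non-decreasing polynomial. So $G(u)/u$ and $G$ have positive derivative on $(0,\infty)$. Also $G(0)=0$ and $G(u)\to\infty$. The claims in §2.3 follow, since $\Gamma$ is either $g_{\bar\eta}$ or $\ell\mapsto\ell\,G(\theta)/\theta$.

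### A.2 Monotone alignment

*Proof of Theorem 3.1.* The equation has the form $\dot W=A(t)W$ with $A$ continuous, so the rank is constant. In any orthonormal eigenbasis of $M$,

$$\dot M_{ij}=\frac{s_i^2+s_j^2}{\lambda_i\lambda_j}\Sigma_{ij}-2s_i^2\phi(t,\lambda_i)\delta_{ij}. \tag{8}$$

A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. So $\dot M$ is locally Lipschitz in time. Fix a time, call it $0$, and write $M(h)=M+h\dot M+O(h^2)$.

**Amplitudes.** Let $i\le\rho$, and let $\Pi$ project onto the $\lambda_i$-eigenspace of $M$. The right derivatives of the ordered eigenvalues issuing from $\lambda_i$ are the ordered eigenvalues of $\Pi\dot M\Pi$ on that space (Kato, 1976, Ch. II, §§5–6). By (8),

$$\Pi\dot M\Pi=2s_i^2\big(\lambda_i^{-2}\,\Pi\Sigma\Pi-\phi(0,\lambda_i)\Pi\big).$$

Since $s_i>0$, this is an increasing affine function of $\Pi\Sigma\Pi$. Thus $\lambda_i$ has right derivative $2s_i^2(d_i/\lambda_i^2-\phi(0,\lambda_i))$, which is (3).

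**Directions.** Let $h\downarrow0$ along a sequence that attains the lower right Dini derivative of $T_k$. Pass to a subsequence on which sorted bases converge, $q_i(h)\to q_i$. Applying $I-\Pi$ to $M(h)q_i(h)=\lambda_i(h)q_i(h)$ gives

$$(I-\Pi)q_i(h)=h\sum_{j:\lambda_j\ne\lambda_i}\frac{\dot M_{ji}}{\lambda_i-\lambda_j}q_j+o(h). \tag{9}$$

Applying $\Pi$ and dividing by $h$ gives

$$(\Pi\Sigma\Pi-\delta_h)\,\Pi q_i(h)=O(h)$$

for scalars $\delta_h\to d_i$. So the component of $\Pi q_i(h)$ outside the $d_i$-eigenspace of $\Pi\Sigma\Pi$ is $O(h)$. It follows that

$$\Pi\Sigma q_i=d_iq_i,\qquad q_i(h)^\top\Pi(\Sigma-d_i)\Pi q_i(h)=O(h^2).$$

Now expand $d_i(h)-d_i=q_i(h)^\top(\Sigma-d_i)q_i(h)$, using (8) and (9):

$$d_i(h)-d_i=2h\sum_{j:\lambda_j\ne\lambda_i}\frac{s_i^2+s_j^2}{\lambda_i\lambda_j(s_i^2-s_j^2)}\,\Sigma_{ij}^2+o(h).$$

Sum over $i\le k$. Pairs with $i,j\le k$ cancel, and every remaining coefficient is at least $\lambda_1^{-2}$. The omitted pairs, with $\lambda_i=\lambda_j$ and $i\ne j$, have $\Sigma_{ij}=0$. So the Dini derivative is at least

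$$2\lambda_1^{-2}D_k,\qquad D_k:=\sum_{i\le k<j}\Sigma_{ij}^2. \tag{10}$$

**Collisions.** $T_k$ is the maximum of $\operatorname{tr}(P\Sigma)$ over those rank-$k$ orthogonal projectors $P$ that maximize $\operatorname{tr}(PM)$. Limits of maximizers are maximizers, so $T_k$ is upper semicontinuous. For $t_1<t_2$ and $\epsilon>0$, the set

$$\{t\in[t_1,t_2]:T_k(t)\ge T_k(t_1)-\epsilon(t-t_1)\}$$

is therefore closed. By (10) its largest point is $t_2$. Hence $T_k$ is non-decreasing. In particular, its increments are at least the integrals of its almost-everywhere derivative.

**The rate.** We use Temple's variance argument. Let $\Sigma^{[k]}$ act on $\bigwedge^k\mathbb R^n$ by applying $\Sigma$ to each factor in turn and summing. It is symmetric, and its eigenvalues are the $k$-fold sums of the $c_j$. The unit vector $q=q_1\wedge\dots\wedge q_k$ satisfies

$$\langle q,\Sigma^{[k]}q\rangle=T_k,\qquad \|(\Sigma^{[k]}-T_k)q\|^2=D_k.$$

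If $T_k$ lies between consecutive sums $\sigma_\pm$, then

$$0\le\langle q,(\Sigma^{[k]}-\sigma_-)(\Sigma^{[k]}-\sigma_+)q\rangle=D_k-\psi_k(T_k).$$

With (10), this proves (4). □

### A.3 Equilibria and their order

By (2), $F(W)=M^{-1}(\Sigma-g(M))WH^{-1}$. So $W$ is an equilibrium exactly when $\Sigma q_i=g(\lambda_i)q_i$ for all $i\le\rho$. Since $g>0$ and the positive $c_j$ are simple, its Gram matrix $WW^\top$ is

$$X_J=\sum_{j\in J}\big(g_{\eta_J}^{-1}(c_j)-1\big)u_ju_j^\top.$$

Here $|J|\le m$ and $c_j>g_{\eta_J}(1)$ for $j\in J$. The step is $\eta_J=\eta(\Gamma^{-1}(c_{\min J}))$, or $\eta(1)$ if $J$ is empty.

These matrices form a finite set $\mathcal E$ that contains $X_\star$. We call the other members *saddles*. We compare members of $\mathcal E$ lexicographically by $(s_1,s_2,\dots)$.

No member is higher than $X_\star$. Indeed, every member has $\lambda_1\le\ell_\star$. If equality holds, its step is $\eta_\star$. The $i$-th largest eigenvalue indexed by $J$ is at most $c_i$, so each of its singular values is at most the corresponding one for $X_\star$.

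**Lemma A.1** (Every saddle has an unstable row). Let $X_J$ be a saddle, let $i$ be the least index outside $J$, and put $x=W^\top u_i$. Then $c_i>0$ and, for every $W$,

$$F(W)^\top u_i=A(W)x,\qquad A(W)=c_iH^{-1}-H^{-1}W^\top\Sigma WH^{-1}-\phi(H).$$

If $WW^\top=X_J$, then $x=0$ and $A(W)=H^{-1}(c_i-g(H))$. This matrix is invertible and has a positive eigenvalue.

*Proof.* The first identity is (7). The second follows from $\Sigma W=Wg(H)$. The eigenvalues of $c_i-g(H)$ are $c_i-c_j$ for $j\in J$, together with $c_i-g(1)$ if $|J|<m$. The former are nonzero by simplicity.

If some $j\in J$ exceeds $i$, then $c_i>c_j>g(1)$, and the claim follows. Otherwise $J=\{1,\dots,i-1\}$. For $i\ge2$ the step is $\eta_\star$, and $X_J\ne X_\star$ forces $i\le k_\star$. For $i=1$, $X_\star\ne0$ forces $c_1>c_{\rm init}=g(1)$. In both cases $|J|<m$ and $c_i>g(1)$. □

**Lemma A.2** (Limits exist, and connections go upward).

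(a) For $\Lambda>\ell_\star$, the flow maps $K=\{W:\lambda_1\le\Lambda\}$ into its interior at every positive time.

(b) $X(t)$ converges to a member of $\mathcal E$ as $t\to\infty$. The same holds as $t\to-\infty$ for a solution bounded on $\mathbb R$.

(c) For a nonconstant solution bounded on $\mathbb R$, the forward limit is strictly higher than the backward limit.

*Proof.* **(a)** By (3) and $d_1\le c_1$, $\lambda_1$ strictly decreases whenever it exceeds $\ell_\star$.

**Constant singular values force an equilibrium.** Suppose all $s_i$ are constant along a solution. Then $\eta$ is constant, and so is $d_i=g(\lambda_i)$ for $i\le\rho$. With $\Psi'=\phi_\eta$ at this step, put

$$\mathcal L=\tfrac12\operatorname{tr}(\Sigma M^{-1})+\tfrac12\operatorname{tr}\Psi(M).$$

It is constant along the solution, because $\operatorname{tr}(\Sigma M^{-1})=\operatorname{tr}\Sigma-\sum_{i\le\rho}d_i(1-\lambda_i^{-1})$. But $F=-\nabla\mathcal L$ along this solution, so $F=0$.

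**(b)** Each $T_k$ with $k\le\rho$ is monotone and bounded, so each $d_k$ converges. By (3), $\lambda_1$ then solves $\dot\lambda=f(\lambda)+o(1)$, where $f$ is continuous with at most two zeros. A bounded solution of such an equation converges, because a level with $f\ne0$ can eventually be crossed in one direction only. Thus $\eta$ converges, and the same argument applies to every $\lambda_k$.

The limit set of $W$ is compact, connected and invariant, and the singular values are constant on it. So it consists of equilibria. Its image in the finite set $\mathcal E$ is a single point. The argument works in both time directions.

**(c)** Let $i$ be the first index for which $s_i$ is nonconstant. For $j<i$, (3) shows that $d_j$ is constant. Hence $d_i=T_i-T_{i-1}$ is non-decreasing. Moreover,

$$\frac d{dt}\log s_i=\lambda_i^{-2}\big(d_i-\tilde g(\lambda_i)\big)$$

for one fixed increasing function $\tilde g$. It is $\Gamma$ if $i=1$, and $g_\eta$ at the constant step otherwise.

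Suppose $d_i<\tilde g(\lambda_i)$ at some time. Going backward, $d_i$ cannot increase and $\lambda_i$ increases, so the deficit never shrinks. As $\lambda_i$ is bounded, $\log s_i$ then grows at least linearly backward in time, a contradiction. So $s_i$ is non-decreasing. Being nonconstant, it has a strictly larger forward limit. □

### A.4 Convergence of the flow

*Proof of Theorem 3.2.* **The weights converge.** Let $X(t)\to X_J$ and $k\le|J|$. By (4), the limit $T_k^\infty$ is a zero of $\psi_k$. So $\psi_k(T_k)\ge\nu(T_k^\infty-T_k)$ for large $t$, and (4) makes $T_k^\infty-T_k$ decay exponentially.

For large $t$, each of $\lambda_1,\dots,\lambda_{|J|}$ is uniformly separated from all other eigenvalues. By (10) and Cauchy–Schwarz,

$$\int_t^{t+1}\sqrt{D_k}\le Ce^{-\nu t}.$$

Choose $q_k$ differentiably and put $v_k=W^\top q_k/s_k$. Let $a_k=\|(\Sigma-d_k)q_k\|$. Then $a_k^2\le D_{k-1}+D_k$ with $D_0=0$, so $a_k$ is integrable. Equations (8) and (9) give $\|\dot q_k\|\le Ca_k$.

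By (2), the derivative of $W^\top q_k$ is a scalar multiple of $v_k$ plus $O(a_k)$. Hence $\|\dot v_k\|\le Ca_k$. So $W=\sum_{k\le|J|}s_kq_kv_k^\top+o(1)$ converges.

**Saddles attract a null set.** Let $W_\infty W_\infty^\top$ be a saddle. Then $F$ has a derivative $F'$ at $W_\infty$, and the Lipschitz constant of $F-F'$ on a ball about $W_\infty$ tends to zero with the radius. For $W_\infty\ne0$ this holds because $\lambda_1$ is simple. At zero it holds because $F(W)=(\Sigma-c_{\rm init})W+E(W)W$, with $E$ locally Lipschitz and $E(0)=0$.

Let $v$ be an eigenvector of $A(W_\infty)$ with positive eigenvalue. By Lemma A.1, the functional $W\mapsto u_i^\top Wv$ is a left eigenvector of $F'$ with that eigenvalue.

Split the weight space as $E_+\oplus E_-$, according to the eigenvalues of $F'$ with positive and non-positive real part. Then $E_+\neq0$. Choose $\nu>0$ and inner products such that

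$$\langle w,F'w\rangle\ge2\nu|w|^2\ \text{ on }E_+,\qquad \langle w,F'w\rangle\le\tfrac\nu2|w|^2\ \text{ on }E_-.$$

In a small closed ball about $W_\infty$, the difference $w$ of two solutions obeys

$$\frac d{dt}\big(|w_+|^2-|w_-|^2\big)\ge2\nu\big(|w_+|^2-|w_-|^2\big).$$

So the closed set of points whose forward orbit stays in the ball meets each translate of $E_+$ at most once. By Fubini's theorem it is null.

The interiors of finitely many such balls cover all weights whose Gram matrix is a saddle. A solution converging to such a weight lies in one of these null sets at some integer time. Backward flow maps are locally Lipschitz where defined, so the corresponding initial points form a null set. □

### A.5 Perturbed trajectories

Call $W$ *$\epsilon$-near* $X_J$ if $\|WW^\top-X_J\|<\epsilon$. Call it *$\epsilon$-far* if it is $\epsilon$-near no member of $\mathcal E$. Let $\varphi$ be the time-one map of the flow, and fix $K$ as in Lemma A.2. A *$\delta$-chain* is a finite sequence in $K$ with $\|w_{l+1}-\varphi(w_l)\|\le\delta$.

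**Lemma A.3.** For every small $\epsilon$ there are $\delta>0$ and $N_0$ such that:

(a) consecutive points of a $\delta$-chain that are not $\epsilon$-far are near the same member of $\mathcal E$;

(b) a $\delta$-chain has at most $N_0$ points that are $\epsilon$-far;

(c) a $\delta$-chain that starts $\delta$-near $X_\star$ stays $\epsilon$-near $X_\star$.

*Proof.* Take $\epsilon$ small enough that the closed $\epsilon$-balls about the members of $\mathcal E$ are disjoint. Part (a) holds for small $\epsilon,\delta$, because $\varphi$ is uniformly continuous on $K$ and fixes equilibria.

Consider sequences of chains whose errors $\delta$ tend to zero. Call such a sequence *tame* if its number of far points is bounded along a subsequence. For (b) it suffices to show that every sequence is tame.

**Reduction.** Pass to a subsequence whose initial points converge to some $w$. Let $X_J$ be the forward limit from $w$. The chains follow the orbit of $w$, with vanishing error, for a number of steps tending to infinity or until they end. These initial stretches contain boundedly many far points. So the sequence is tame provided the following statement holds for $J$.

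$(*_J)$ Every sequence whose initial Gram matrices tend to $X_J$ is tame.

**Induction.** We prove $(*_J)$, assuming it for all strictly higher members of $\mathcal E$. If infinitely many chains have no far point, there is nothing to prove. Otherwise cut each chain at its first far point. The index of the cut tends to infinity, since the initial points approach equilibria. By (a), all earlier points are near $X_J$.

By compactness and a diagonal argument, the chains read backward from the cuts converge along a subsequence to a backward orbit of a far point $w$. All earlier points of this orbit have Gram matrix within $\epsilon$ of $X_J$. The solution through $w$ is therefore nonconstant and bounded on $\mathbb R$, with backward limit $X_J$.

By Lemma A.2(c), its forward limit is strictly higher. The reduction and the induction hypothesis show that the tails after the cuts are tame. This proves (b).

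If (c) failed for arbitrarily small $\delta$, the same construction would produce a member of $\mathcal E$ higher than $X_\star$. None exists. □

### A.6 Sampling leaves every saddle

**Lemma A.4.** For each saddle $X_J$ there are $\epsilon_0,\nu,C>0$ such that, for small $\alpha$, rates in $[\alpha/4,\alpha]$ and all $t_0,t$,

$$\Pr\big(W_{t_0},\dots,W_{t_0+t}\text{ are all }\epsilon_0\text{-near }X_J\big)\le C\alpha^{-2}e^{-\nu\alpha t}.$$

*Proof.* Use $i,x,A$ from Lemma A.1. On the compact set $\mathcal O=\{W:WW^\top=X_J\}$, the spectrum of $H$ is fixed. Choose a polynomial $\chi$ that, on this spectrum, equals $1$ where $g(\lambda)<c_i$ and $-\delta$ where $g(\lambda)>c_i$. Here $\delta>0$ is fixed below. Define the polynomial

$$Q(W)=x^\top\chi(H)x.$$

**First-order drift.** Let $\partial_F$ denote the derivative along $F$. Then

$$\partial_FQ=2x^\top\chi(H)Ax+x^\top\big(\partial_F\chi(H)\big)x.$$

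On $\mathcal O$ we have $F=0$ and $\chi(H)A\succ0$. Hence $\partial_FQ\ge\nu\|x\|^2$ near $\mathcal O$.

**Second-order drift.** On $\mathcal O$ we have $x=0$. So $\frac12Q''[\Xi,\Xi]=\zeta^\top\chi(H)\zeta$, where

$$\zeta=\Xi^\top u_i=\frac1N\sum_a(u_i^\top y_a)\bar z_a$$

and $\bar z_a$ is the average recorded state for datum $a$. The last noise increment of each chain is independent of the rest, so $\operatorname{Cov}\bar z_a\succeq2\eta I/(BS^2)$. Independence across data gives $\operatorname{Cov}\zeta\succeq2\eta c_iI/(NBS^2)$. Since $\chi(H)$ has an eigenvalue $1$,

$$\mathbb E\,\zeta^\top\chi(H)\zeta\ge\frac{2\eta c_i}{NBS^2}-\delta\,\mathbb E\|\zeta\|^2.$$

Fix $\delta$ so that this is positive on $\mathcal O$. By continuity, $\mathbb EQ''[\Xi,\Xi]\ge\nu$ near $\mathcal O$.

Write $\mathbb E_t$ for expectation given the past, and $\Delta Q$ for the increment of $Q$ in one update. The higher Taylor terms of $Q$ contribute $O(\alpha^3)$ to its mean. Also $\|Q'\|\le C\|x\|$ and $|Q|\le C\|x\|^2$ near $\mathcal O$. So for small $\epsilon_0$ and $\alpha$, at weights $\epsilon_0$-near $X_J$,

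$$\mathbb E_t\Delta Q\ge\nu\alpha(\|x\|^2+\alpha),\qquad \mathbb E_t|\Delta Q|^k\le C\alpha^k(\|x\|+\alpha)^k\quad(k=2,4).$$

**Rescaling.** Put $Z=Q/(L\alpha)$ with $L\ge1$. Let $\Delta$ be its increment, and write $\langle z\rangle=\sqrt{1+z^2}$. Then

$$\mathbb E_t[\Delta-8\Delta^2-32\Delta^4]\ge\Big(\frac\nu L-\frac C{L^2}\Big)(\|x\|^2+\alpha).$$

Fix $L$ large. Since $\alpha\langle Z\rangle\le C(\|x\|^2+\alpha)$, we obtain

$$\mathbb E_t[\Delta-8\Delta^2-32\Delta^4]\ge\nu\alpha\langle Z\rangle. \tag{11}$$

**A contracting test function.** Let $V(z)=\langle z\rangle-z>0$. Then

$$V'=-V/\langle z\rangle,\qquad \tfrac12\langle z\rangle^{-2}\le|V'|\le2,\qquad V''=\langle z\rangle^{-3}.$$

If $|\Delta|\le\langle z\rangle/2$, the first-order Taylor remainder of $V$ is at most $4\Delta^2\langle z\rangle^{-3}$. Otherwise it is at most $2|\Delta|\le16\Delta^4\langle z\rangle^{-3}$. So, for all $z$ and $\Delta$,

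$$V(z+\Delta)\le V(z)-\frac{V(z)}{\langle z\rangle}\big(\Delta-8\Delta^2-32\Delta^4\big).$$

By (11), $\mathbb E_tV(Z_{t+1})\le(1-\nu\alpha)V(Z_t)$ at weights $\epsilon_0$-near $X_J$. At such weights $\alpha/C\le V(Z)\le C/\alpha$. Iterating on the event that the weights remain there proves the bound. □

### A.7 Convergence of the algorithm, and the criterion

*Proof of Theorem 3.3(i).* **Constants.** Take $K$ containing the ball of radius $R$. We may assume that $\epsilon$ is below every $\epsilon_0$ of Lemma A.4. Choose a small $\epsilon_1$ such that a solution starting $\epsilon_1$-near a member of $\mathcal E$ stays $\epsilon/2$-near it for time $2$.

Lemma A.3 at $\epsilon_1$ gives $\delta_1$. At $\epsilon_2=\min(\epsilon_1,\delta_1)$ it gives $\delta_2$ and $N_0$. Put $\delta=\min(\delta_1,\delta_2)$.

**Tracking.** Split the updates into consecutive blocks, ending each when its rates first sum to at least $1$. A block has between $1/\alpha$ and $5/\alpha$ updates. Suppose a block starts in $K$, and stop it on leaving the unit neighbourhood of $K$. For every $k\ge2$, Burkholder's inequality gives

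$$\mathbb E\max_t\Big\|\sum_{s\le t}\alpha_s\big(\Xi_s-F(W_s)\big)\Big\|^k\le C_k\alpha^{k/2},$$

where the sums run within the stopped block. By the discrete Gronwall inequality, the distance from the flow started at the same point is at most $C$ times the maximal partial-sum norm, plus $C\alpha$. So any fixed tracking tolerance fails with probability $O(\alpha^{k/2})$.

The compact set $\varphi(K)$ lies in the interior of $K$. For a small tolerance, a successful block therefore ends in $K$. Take $k>4p$ and a union bound over the blocks. With probability at least $1-\alpha^p/2$, the following two statements hold for all blocks starting by update $\alpha^{-p}$.

- The block endpoints form a $\delta$-chain.
- A block starting $\epsilon_1$-near a member of $\mathcal E$ stays $\epsilon$-near it.

**Counting.** Apply Lemma A.4 and a union bound over the saddles and the starting times up to $\alpha^{-p}$. For a large $C_1$, with probability at least $1-\alpha^p/2$, no visit $\epsilon$-near a saddle lasts $C_1\alpha^{-1}\log(1/\alpha)$ updates.

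On both events, at most $N_0$ endpoints are $\epsilon_2$-far. The others form at most $N_0+1$ runs, each near a single member of $\mathcal E$. A run near a saddle contains $O(\log(1/\alpha))$ endpoints. So within $O(\log(1/\alpha))$ blocks, some endpoint is $\epsilon_2$-near $X_\star$. By Lemma A.3(c), all later endpoints are $\epsilon_1$-near $X_\star$. All later iterates up to $\alpha^{-p}$ are then $\epsilon$-near it. □

*Proof of Theorem 3.3(ii).* Let $\sigma$ be the exit time from $\{\|W\|\le s_1^\star/2\}$. On this ball $\|F(W)\|\le C\|W\|$. Hence $e_t=\mathbb E\|W_{t\wedge\sigma}\|^2$ satisfies $e_{t+1}\le(1+C\alpha)e_t+C\alpha^2$, and so $e_t\le\alpha e^{C\alpha t}$. For $t\le\log(1/\alpha)/(2C\alpha)$, Markov's inequality gives $\Pr(\sigma\le t)=O(\sqrt\alpha)$. □

*Proof of Theorem 3.3(iii).* **Recurrence.** We have $\|m_y\|\le\|y\|$ and $\|y-Wm_y\|\le\|y\|$. Under the relative rule we also have

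$$\operatorname{Cov}(z_k)\preceq2\eta kI,\qquad \eta(1+s_1^2)=\theta.$$

So the moments of $z_k$ and $y-Wz_k$, and hence those of $\Xi$, are bounded uniformly over all $W$. For $U=\operatorname{tr}X^2$,

$$\partial_FU=4\sum_is_i^4\lambda_i^{-2}\big(d_i-g(\lambda_i)\big)\le4\operatorname{tr}\Sigma-4c_{\rm init}\frac{s_1^4}{\lambda_1}\le C-4c_{\rm init}s_1^2.$$

When $\alpha_t\le1$, the higher Taylor terms add at most $C\alpha_t^2(1+s_1^2)$ to $\mathbb E_t\Delta U$. So there is $R$ such that $\mathbb E_t\Delta U\le-\alpha_t$ whenever $t$ is large and $\|W_t\|>R$. Enlarge $R$ so that this ball contains all weights $1$-near $X_\star$.

Since $U\ge0$ and $\sum\alpha_t=\infty$, optional stopping shows that the first time $\tau\ge t_0$ with $\|W_\tau\|\le R$ is almost surely finite, for every large $t_0$.

**Overlapping windows.** Fix $\epsilon<1$ and condition on the history up to $\tau$. On the window $[2^l\tau,2^{l+2}\tau]$, the rates lie in $[\alpha/4,\alpha]$ with $\alpha=\alpha_{2^l\tau}$. Apply part (i) with $p=2/\omega$. For large $t_0$, the window is shorter than $\alpha^{-p}$, and $C\alpha^{-1}\log(1/\alpha)\le2^l\tau$.

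So, if the window starts in the ball, the weights are $\epsilon$-near $X_\star$ throughout $[2^{l+1}\tau,2^{l+2}\tau]$, except with probability $C(2^lt_0)^{-2}$. On success, the next window also starts in the ball. Summing over $l\ge0$ gives

$$\Pr\big(\limsup_t\|X_t-X_\star\|>\epsilon\big)\le Ct_0^{-2}.$$

Let $t_0\to\infty$ and then $\epsilon\to0$. □

*Proof of Corollary 3.4.* For this model, $c_1\to\bar c_1$ and $c_{r+1}\to(1+\sqrt\gamma)^2$ almost surely (Baik and Silverstein, 2006, together with the Marchenko–Pastur law). By continuity, $c_\star\to G(\eta_\gamma)/\eta_\gamma$. Since $m>r$, (5) gives $X_\star u_{r+1}\ne0$ exactly when $c_{r+1}>c_\star$. □

### A.8 Onset times

*Proof of Theorem 3.5.* We may assume $k_\star\ge1$, so that $c_1>c_{\rm init}$. Fix a small $\delta>0$. The constants $C,\nu$ and the implied constants below do not depend on $\delta$ or $s_0$. For small $s_0$, (3) gives $s_1\le s_1^\star$ at all times.

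**Alignment starts early and persists.** On bounded time intervals, $W(t)/s_0\to Y(t):=e^{t(\Sigma-c_{\rm init})}\bar W$. For $k\le k_\star$, simplicity gives, as $t\to\infty$,

$$e^{-t\sum_{i\le k}(c_i-c_{\rm init})}\,{\textstyle\bigwedge^k}Y(t)\to(u_1\wedge\dots\wedge u_k)(\bar W^\top u_1\wedge\dots\wedge\bar W^\top u_k)^\top.$$

The limit has rank one and norm $\pi_1\cdots\pi_k$. The top singular value of $\bigwedge^kW$ is $s_1\cdots s_k$, with left singular vector $q_1\wedge\dots\wedge q_k$. Put $e_k=\sum_{i\le k}c_i-T_k\ge0$. We can therefore fix $t_0$ such that, for all small $s_0$ and all $k\le k_\star$,

$$e_k(t_0)\le\delta,\qquad \big|\log s_k(t_0)-\log(s_0\pi_k)-(c_k-c_{\rm init})t_0\big|\le\delta. \tag{12}$$

For $k<n$ and small $e_k$, we have $\psi_k(T_k)=e_k(c_k-c_{k+1}-e_k)$. Also $e_n=0$. So Theorem 3.1 gives $e_k(t)\le C\delta e^{-\nu(t-t_0)}$. The errors $E_k=(d_k-c_k)/\lambda_k^2$ then satisfy

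$$|E_k(t)|\le C\delta e^{-\nu(t-t_0)}\qquad(t\ge t_0). \tag{13}$$

**Clocks.** With $\lambda=1+s^2$, define

$$f_1(s)=\frac{c_1-\Gamma(\lambda)}{\lambda^2},\qquad f_j(s)=\frac{c_j-g_{\eta_\star}(\lambda)}{\lambda^2}\quad(j\ge2).$$

Each $f_j$ is smooth in $s^2$, is positive on $[0,s_j^\star)$, and has a simple zero at $s_j^\star$. Let $\Theta_j$ be the primitive of $1/(sf_j(s))$ with $\Theta_j(s)=\log(s)/f_j(0)+O(s^2)$ at zero.

**The top mode.** By (3), $\frac d{dt}\log s_1=f_1(s_1)+E_1$. From (12) and (13),

$$\Theta_1(s_1(t))=t+\frac{\log(s_0\pi_1)}{c_1-c_{\rm init}}+O(\delta)\qquad(t_0\le t\le\tau_1).$$

As $\delta$ is arbitrary, this proves (6) for $j=1$, with $\kappa_1=(c_1-c_\star)\Theta_1(\bar s_1)$. It also gives $s_1(t)\le Ce^{-\nu(\tau_1-t)}$ on $[t_0,\tau_1]$.

After $\tau_1$, the variable $v=\log(s_1^\star/s_1)\ge0$ satisfies $\dot v=-f_1-E_1\le|E_1|$, so it is bounded. On that range $f_1\ge\nu v$. With (13), this gives $s_1^\star-s_1\le Ce^{-\nu(t-\tau_1)}$ for $t\ge\tau_1$.

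**Later modes stay small while the step moves.** Let $j\ge2$. On $[t_0,\tau_1]$,

$$\frac d{dt}\log\frac{s_j}{s_1}=c_j-c_1+O\big(s_1^2+|E_1|+|E_j|\big).$$

The error has bounded integral, so $s_j\le Cs_1e^{-(c_1-c_j)(t-t_0)}$ there. Also $\tau_1\to\infty$, and $\frac d{dt}\log s_j\le c_1$ at all times. Hence $s_j\to0$ uniformly on $[0,\tau_1+u]$ for each fixed $u$. It follows that $\tau_j-\tau_1\to\infty$.

The bounds on $s_1$ give $(s_1^\star-s_1)s_j^2\le Ce^{-\nu|t-\tau_1|}$ for $t\ge t_0$. Dominated convergence in the variable $t-\tau_1$ yields

$$\int_{t_0}^\infty(s_1^\star-s_1)s_j^2\,dt\to0. \tag{14}$$

**A joint clock.** Define

$$h(a,s)=\frac{\phi_{\eta(1+a^2)}(1+s^2)-\phi_{\eta_\star}(1+s^2)}{f_j(s)}.$$

Then (3) reads $\frac d{dt}\log s_j=f_j(s_j)\big(1-h(s_1,s_j)\big)+E_j$. On $[0,s_1^\star]\times[0,\bar s_j]$, the function $h$ is smooth in $(a^2,s^2)$ and vanishes at $a=s_1^\star$. Therefore

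$$|h(a,s)-h(a,0)|\le C(s_1^\star-a)s^2,$$

and $h(a,0)/f_1(a)$ is bounded. Let $\Omega_j$ be the primitive of $h(a,0)/(af_1(a))$ normalized at zero by

$$\Omega_j(a)=\frac{c_{\rm init}-c_\star}{(c_j-c_\star)(c_1-c_{\rm init})}\log a+O(a^2).$$

It is finite at $s_1^\star$. For $t_0\le t<\tau_j$,

$$\frac d{dt}\big[\Theta_j(s_j)+\Omega_j(s_1)\big]=1+O\big(|E_1|+|E_j|+(s_1^\star-s_1)s_j^2\big).$$

The bracket is bounded above on $[\tau_1,\tau_j)$, so $\tau_j$ is finite. Moreover $s_1(\tau_j)\to s_1^\star$. Integrating with (13) and (14) gives

$$\tau_j=t_0+\Theta_j(\bar s_j)+\Omega_j(s_1^\star)-\Theta_j(s_j(t_0))-\Omega_j(s_1(t_0))+O(\delta)+o(1).$$

Insert (12). The terms in $t_0$ cancel, because $(c_j-c_{\rm init})+(c_{\rm init}-c_\star)=c_j-c_\star$. Letting $s_0\to0$ and then $\delta\to0$ proves (6), with

$$\kappa_j=(c_j-c_\star)\big[\Theta_j(\bar s_j)+\Omega_j(s_1^\star)\big].\qquad\square$$
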